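# A Direct Proof of the Chan–Darwiche Bound for Naive Bayes Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Naive Bayes classifiers become easier to analyze once they are written as Ordered Decision Diagrams (ODDs). Chan and Darwiche gave an algorithm for this conversion and bounded the number of nodes it creates. For $n$ attributes with at most $b$ values each, they obtained $O(b^{n/2})$ space and $O(nb^{n/2})$ time. Their proof rests on three auxiliary theorems about equivalent classifiers. In this paper, we prove the same bounds for the same algorithm, together with its correctness, without auxiliary theorems and without comparing any two classifiers. We expand the one line of the algorithm that assigns an interval to a node, and read all of the claims off the resulting formula. The formula also gives a size bound for non-binary class variables.

## 1 Introduction

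A naive Bayes classifier reaches a decision by adding one weight for each observed attribute and comparing the total with a threshold. For example, suppose that a disease has prior probability $1/2$, and that three conditionally independent tests report the true state of a patient with probabilities $2/3$, $4/5$ and $4/5$. If we diagnose the disease when its posterior probability is at least $1/2$, the classifier simply follows the majority of the tests.

Such logical descriptions are hard to find when there are many attributes. Chan and Darwiche [4] showed how to compute one in the form of an ODD. Their algorithm stores an interval of real numbers with each node, and reuses the node whenever the current total falls in that interval. Any analysis of it has to answer two questions:

- Why is it safe to reuse a node whenever the algorithm does so?
- Why are nodes reused often enough to keep the ODD small?

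In [4], both answers come from the *equivalence interval* of a classifier, which is the set of priors that leave its decisions unchanged. The authors characterize these intervals, count them, and prove that they satisfy the recurrence used by the algorithm. We start instead from the interval that the algorithm computes. Substituting the recurrence into itself shows that this interval is an intersection of half-lines, one for each path to a sink. The directions of the half-lines answer the first question, and their endpoints answer the second.

The algorithm and the main theorem are those of [4], and several ingredients have a longer history. Balancing prefix sums against suffix sums goes back to Horowitz and Sahni [5]. Hosaka et al. [6] proved the $O(2^{n/2})$ size bound for Boolean threshold functions, with a matching lower bound for a prescribed variable order. Related algorithms for linear constraints were given by Behle [3] and by Abío et al. [1, 2]. Closest to our argument is Proposition 5 of [2], which shows that the endpoints of an equivalence interval are given by suffix sums. Our contribution is the shorter route from the algorithm to the theorem.

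We fix notation in Section 2. In Section 3, we state the algorithm and the theorem, and compare our argument with earlier ones. Section 4 gives two consequences, Section 5 treats non-binary class variables, and Section 6 concludes. All proofs are in Appendix A.

## 2 Naive Bayes Classifiers

Let $C$ be a class variable with values $c$ and $\bar c$. Let $\mathbf E=\{E_1,\ldots,E_n\}$ be finite-valued attributes that are independent given $C$. An *instance* $\mathbf e$ assigns a value to every attribute. We write $\|E_i,\ldots,E_j\|$ for the number of instantiations of the listed attributes, which is 1 if the list is empty. To avoid a trivial case, we assume that there are at least two instances.

A value $e$ of an attribute has *weight* $w_e=\log(Pr(e\mid c)/Pr(e\mid\bar c))$. For an instantiation $\phi$ of any set of attributes, $w_\phi$ denotes the sum of the weights of its values. By Bayes' rule, the log-odds of $c$ satisfy

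$$\log O(c\mid\phi)=\log O(c)+w_\phi. \tag{1}$$

**Definition 2.1** *The naive Bayes classifier with threshold $\rho$ is the function $F$ with $F(\mathbf e)=1$ if $\log O(c)+w_{\mathbf e}\ge\rho$, and $F(\mathbf e)=0$ otherwise.*

The threshold, the prior log-odds and the weights may be any real numbers.[^1] In our example, with logarithms to base 2, we have $\rho=\log O(c)=0$, and the three tests have weights $\pm1$, $\pm2$ and $\pm2$.

[^1]: Zero probabilities can be handled in advance. Replace each undefined weight by 0 and each infinite parameter by $\pm M$, where $M$ exceeds $|\rho|$ plus the sum of the absolute values of the finite parameters. An instance of positive probability involves neither an undefined weight nor infinities of both signs, so it keeps its class.

## 3 Bounding the Conversion into an Ordered Decision Diagram

We now recall the representation and the algorithm that produces it.

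**Definition 3.1** *An ODD for the order $(E_1,\ldots,E_n)$ is a directed acyclic graph with a root and two sinks, 0-SINK and 1-SINK. Every other node tests an attribute and has one outgoing edge for each of its values. Along any path, attributes are tested in increasing order. The ODD represents $F$ if the instances that lead from the root to 1-SINK are exactly those with $F(\mathbf e)=1$.*

We write $u_e$ for the child of node $u$ along the edge labelled $e$. More generally, $u_s$ is the node reached from $u$ by following a sequence $s$ of values.

### 3.1 Analyzing the Construction

Algorithm 1 restates Algorithms 1 and 2 of [4]. It keeps one cache of nodes for each depth $k=0,\ldots,n$. The intervals of the sinks cover the real line, so BUILD is only called with $k<n$.

---

**Algorithm 1** (Chan and Darwiche [4])

```
I[1-SINK] ← [ρ, ∞);  I[0-SINK] ← (−∞, ρ)
put both sinks in cache n
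return BUILD(0, log O(c))

BUILD(k, v):
    create a node u that tests E_{k+1}
    for each value e of E_{k+1}:
        if cache k+1 has a node z with v + w_e ∈ I[z]:
            u_e ← z
        else:
            u_e ← BUILD(k+1, v + w_e)
    I[u] ← ⋂_e { x : x + w_e ∈ I[u_e] }
    put u in cache k
    return u
```

---

Call an instantiation $s$ of $E_{k+1},\ldots,E_n$ a *$k$-suffix*. Cut the real line at the points $\rho-w_s$, one for each $k$-suffix, and attach each cut point to the piece on its right. We call the pieces *$k$-cells*. There are at most $\|E_{k+1},\ldots,E_n\|+1$ of them.

The observation behind our proof is that BUILD$(k,v)$ stores the $k$-cell containing $v$. Table 1 shows this for our example. At depth 2, the totals $-1$ and $1$ lie in the same cell, so they share a node.

| $k$ | Cut points | Totals after $k$ tests | Intervals in cache $k$ |
|---|---|---|---|
| 0 | $\pm1,\pm3,\pm5$ | $0$ | $[-1,1)$ |
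| 1 | $0,\pm4$ | $\pm1$ | $[-4,0),\ [0,4)$ |
| 2 | $\pm2$ | $\pm1,\pm3$ | $(-\infty,-2),\ [-2,2),\ [2,\infty)$ |
| 3 | $0$ | $\pm1,\pm3,\pm5$ | $(-\infty,0),\ [0,\infty)$ |

Table 1: Algorithm 1 on the classifier with three tests.

The following is Theorem 3.2 of [4], with the correctness of the output made explicit.

**Theorem 3.1** *For every naive Bayes classifier $F$ and every attribute order, Algorithm 1 returns an ODD that represents $F$ and has at most*

$$\sum_{k=0}^{n}\min\{\|E_1,\ldots,E_k\|,\ \|E_{k+1},\ldots,E_n\|+1\}$$

*nodes. When no attribute has more than $b$ values, it uses $O(b^{n/2})$ space and $O(nb^{n/2})$ time.*[^2]

[^2]: Storing, adding and comparing real numbers have unit cost, and $b$ is fixed. Some dependence of the constants on $b$ is unavoidable, here and in [4], since for $n=1$ the root already has $b$ edges.

### 3.2 Comparing the Proofs

The proof in [4] associates a smaller naive Bayes network with every path from the root, and then takes four steps:

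1. It characterizes the priors that give equivalent classifiers, using two margins and a case analysis (Theorem 2.1 there).
2. It counts the classifiers that arise as the prior varies (Theorem 2.2).
3. It proves a recurrence for equivalence intervals (Theorem 3.1).
4. It identifies the stored intervals with the equivalence intervals, and concludes that no classifier is built twice.

The analysis in [2] runs in the same direction. It defines intervals by equivalence and then proves a recurrence for them, in a form that also permits skipped levels. The variant algorithm of Shih, Choi and Darwiche [8] likewise merges equivalent classifiers, and refers to [4] for their identification. A bound on the smallest diagram, as in [6], does not remove this work, because one must still show that Algorithm 1 builds no redundant nodes.

Our proof keeps the elementary count behind step 2, namely that $q$ points cut a line into at most $q+1$ pieces. It has no smaller networks, margins or equivalence intervals. The recurrence needs no proof, since we use it only as the definition of what the algorithm stores.

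## 4 Applications

Although our proof does not use equivalence of classifiers, it recovers the sensitivity information that the algorithm provides. It also gives the exact size of the ODD.

**Theorem 4.1** *Let $r$ be the root returned by Algorithm 1. Replacing $\log O(c)$ by $x$ leaves $F$ unchanged iff $x\in I[r]$. Moreover, for $k<n$, the number of nodes of depth $k$ equals the number of $k$-cells that contain $\log O(c\mid\phi)$ for some instantiation $\phi$ of $E_1,\ldots,E_k$.*

The first statement is due to [4]. In our example $I[r]=[-1,1)$, so the classifier follows the majority of the tests exactly when the prior probability of the disease lies in $[1/3,2/3)$.

## 5 Extending the Proof

**Non-binary class variables** Chan and Darwiche [4, Section 6] suggest replacing intervals by regions when $C$ has values $c_1,\ldots,c_m$, but do not derive a size bound. Our argument supplies one. For recent work on compiling multi-class classifiers, see [9].

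Let the prior and the weights be vectors in $\mathbb R^{m-1}$, with $j$-th coordinates $\log(Pr(c_j)/Pr(c_m))$ and $\log(Pr(e\mid c_j)/Pr(e\mid c_m))$, all assumed finite. We use $m$ sinks. With the convention $x_m=0$, the region of sink $j$ consists of the vectors $x$ for which $j$ is the least index maximizing $x_j$. The procedure BUILD is unchanged.

**Theorem 5.1** *The resulting diagram maps every instance to its most probable class, with ties going to the least index. For fixed $b$ and $m\ge2$, it has $O(b^{n(m-1)/m})$ nodes.*

We claim no time bound here, since regions cannot in general be located by a one-dimensional search.

## 6 Conclusion

We proved the correctness of the Chan–Darwiche algorithm, and its node, space and time bounds, from a single expansion of its interval recurrence. The theory of equivalent classifiers is not needed for these results. The same expansion gives the exact number of nodes and a size bound for any fixed number of classes.

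## A Proofs

**Proof of Theorem 3.1** Let $u$ be the node created by BUILD$(k,v)$. By construction,

$$x\in I[u]\iff x+w_e\in I[u_e]\ \text{ for every value } e \text{ of } E_{k+1}. \tag{2}$$

In particular $v\in I[u]$, because $v+w_e\in I[u_e]$ holds by the cache test if $u_e$ was found, and by induction on $n-k$ if it was built. Substituting Equation 2 into itself until we reach the sinks gives

$$x\in I[u]\iff x+w_s\in I[u_s]\ \text{ for every } k\text{-suffix } s. \tag{3}$$

Since $u_s$ is a sink, the condition for $s$ confines $x$ to one side of the cut at $\rho-w_s$. Since $v\in I[u]$, this is the side containing $v$. Hence $I[u]$ is the $k$-cell containing $v$.

- *Correctness.* Apply Equation 3 to the root $r$ with $x=\log O(c)$. For every instance $\mathbf e$, the total $\log O(c)+w_{\mathbf e}$ lies in the interval of the sink $r_{\mathbf e}$. So this sink is 1-SINK iff $F(\mathbf e)=1$.

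- *Nodes.* BUILD$(k,v)$ is called only when $v$ lies in no interval of cache $k$. That cache holds all earlier nodes of depth $k$, because calls of equal depth are never nested. Distinct nodes of depth $k<n$ therefore have distinct cells, and hence distinct arguments $v$. There are at most $\|E_{k+1},\ldots,E_n\|+1$ cells. There are at most $\|E_1,\ldots,E_k\|$ arguments, since each equals $\log O(c)+w_\phi$ for an instantiation $\phi$ of $E_1,\ldots,E_k$. This gives the terms of the sum with $k<n$. The last term is 2 and counts the sinks.

- *Space and time.* The $k$-th term is at most $2b^{\min\{k,n-k\}}$. As $b\ge2$, there are at most $4\sum_{0\le j\le n/2}b^j\le 8b^{n/2}$ nodes, each storing one interval and at most $b$ edges. The intervals in a cache are distinct cells, so they are disjoint and can be kept from left to right in a balanced search tree. A lookup or insertion then takes $O(\log(8b^{n/2}))=O(n)$ time. Each node needs at most $b$ lookups, $b$ interval intersections and one insertion, for a total time of $O(nb^{n/2})$. □

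**Proof of Theorem 4.1** At the root, the right side of Equation 3 says that the ODD represents the classifier with prior log-odds $x$. This proves the first statement. For the second, we have seen that the nodes of depth $k$ store distinct cells of the stated kind. Conversely, following $\phi$ from the root and applying Equation 2 at each step gives $\log O(c)+w_\phi\in I[r_\phi]$, so every such cell is stored. □

**Proof of Theorem 5.1** The regions of the sinks partition $\mathbb R^{m-1}$. Thus $v\in I[u]$, Equation 3 and correctness follow exactly as for Theorem 3.1.

Fix $k<n$ and consider the closed half-spaces

$$\{x:(x+w_s)_i\ge(x+w_s)_j\},\qquad 1\le i<j\le m,\quad s\text{ a }k\text{-suffix}.$$

There are $q\le\binom m2 b^{n-k}$ of them. Let $u$ be created by BUILD$(k,v)$. If $x$ belongs to exactly the same half-spaces as $v$, then $x+w_s$ and $v+w_s$ lie in the same sink region for every $s$, so $x\in I[u]$ by Equation 3. The cache test therefore ensures that the arguments of any two calls of depth $k$ are separated by one of the half-spaces.

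Enlarge each half-space slightly, so that these finitely many arguments keep their memberships and avoid all boundaries. They then lie in different regions of an arrangement of at most $q$ hyperplanes in $\mathbb R^{m-1}$. Such an arrangement has at most $\sum_{i=0}^{m-1}\binom qi\le(q+1)^{m-1}$ regions [7, Section 6.1].

There are also at most $b^k$ arguments, so depth $k$ has $O(\min\{b^k,\,b^{(m-1)(n-k)}\})$ nodes. The two geometric sequences meet at $k=n(m-1)/m$. Summing over $k$ and adding the $m$ sinks gives the bound. □
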